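# FINITELY MANY SWITCHINGS WITHOUT CONVEXITY FOR ANALYTIC INTEGRAL PROCESSES OF SCALAR HAMMERSTEIN OR ISOTONE TYPE

Claude

*Autonomous unpublished manuscript*

We study finite-dimensional Volterra–Fredholm processes controlled at the outer time variable. The data are analytic and the control set is compact and subanalytic, but need not be convex. For scalar Hammerstein processes with a Lipschitz nonlinearity we prove a bang-bang principle: finitely many analytic moments of any relaxed trajectory are reproduced exactly by a piecewise analytic control. Contractive isotone systems with one control per equation and an increasing cost of the state have piecewise analytic optimal controls. For finite control sets the number of switchings is locally uniformly bounded.

## 1. INTRODUCTION

In the integral process

$$x(s)=h(s)+\int_0^T f(s,t,x(t),u(s))\,dt,\qquad u(s)\in U, \tag{1}$$

the control is evaluated at the outer time $s$ instead of the integration variable $t$. W. H. Schmidt [17] derived necessary optimality conditions for (1) and for its Volterra counterpart. He starts from an optimal control which is assumed to exist and to be piecewise continuous. For the most part $U$ is convex; nonconvex sets and side conditions are taken up in his last section.

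We ask when this assumption on the optimal control is justified. Analyticity alone is not enough. In Section 7 an arbitrary measurable function with values $\pm1$ is made the only optimal control of a problem with entire data. Nevertheless, the following holds for finite-dimensional Volterra–Fredholm processes with analytic data and any compact subanalytic $U$.

(a) Let the process be of Hammerstein type, with one scalar, globally Lipschitz nonlinearity. Then finitely many moments of that nonlinearity along a relaxed trajectory, taken with analytic weights, are reproduced exactly by an ordinary piecewise analytic control (Theorem 4). No sign or smallness condition is imposed on the kernel. If the relaxed trajectories are bounded, this gives existence in Schmidt's class of controls for problems whose cost and side conditions depend on these moments.

(b) Let the process be a contractive, order-preserving system in which each equation has its own control. Then one piecewise analytic control minimizes all increasing integral costs of the state (Theorem 3).

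(c) If $U$ is finite, the number of switchings is uniformly bounded: in (a) over bounded sets of trajectories, and in (b) over compact analytic families of uniformly contractive processes.

For linear differential equations, existence without convexity is due to Neustadt [14]. The sufficiency of finitely many switchings is due to Halkin [10] and to Halkin and Hendricks [11]. Sussmann obtained uniform bounds for single-input control-affine systems under a bracket condition [18] and for piecewise analytic vector fields [19]. Miller [13] and Pliska [15] proved finite switching for classes of controlled Markov chains.

For integral equations, Roubíček and Schmidt [16] prove the existence of measurable optimal controls in certain nonconvex Hammerstein problems. Feinberg and Piunovskiy [7] show that deterministic measurable policies suffice in atomless Markov decision problems with several criteria, where the equations are linear and the kernels positive. Domínguez Corella and Wachsmuth [4] obtain bang-bang minimizers after a generic perturbation of the cost. These three papers do not limit the number of switchings.

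The finiteness results for differential equations rely on a finite-dimensional phase space. In (1) the trajectory acts through infinitely many moments, so there is no such space. We replace it by two theorems on the equation obtained by minimizing or maximizing the right-hand side over $U$. Theorem 1 shows that its solutions are piecewise analytic, however degenerate the minimizers are. Theorem 2 gives the uniform bound.

## 2. THE PROBLEM

Let $I=[0,T]$. We use the maximum norm on $\mathbb R^n$ and $\mathbb C^n$, and $C$ denotes various constants. A function is *analytic* on a closed set if it is real analytic on a neighbourhood of that set. For $x\in L_\infty(I,\mathbb R^n)$ put

$$Y[x](s,v)=\Phi\Big(s,v,\int_0^s f^1(s,t,x(t),v)\,dt+\int_0^T f^2(s,t,x(t),v)\,dt\Big). \tag{2}$$

A pair $(x,u)$ with $u$ measurable is *admissible* if

$$x(s)=Y[x](s,u(s)),\qquad u(s)\in U\qquad\text{for a.e. } s\in I. \tag{3}$$

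The choice $\Phi(s,v,y)=h(s)+y$ gives the Fredholm and Volterra processes of [17]. In Sections 2–6 we always assume:

**(A1)** $U=U_1\times\dots\times U_n$, where the $U_i$ are nonempty compact subanalytic subsets of Euclidean spaces, and the component $Y_i[x](s,v)$ depends on $v$ only through $v_i$.

**(A2)** $f^1,f^2:I\times I\times\mathbb R^n\times U\to\mathbb R^d$ and $\Phi:I\times U\times\mathbb R^d\to\mathbb R^n$ are analytic.

For $n=1$ the product condition is void. Finite sets and all compact sets defined by finitely many analytic inequalities are subanalytic.

Where stated, we also use a contraction condition in the norm $\|x\|_\omega=\operatorname{ess\,sup}e^{-\omega s}|x(s)|$:

**(K)** There are $\omega\ge0$ and $\vartheta<1$ such that $e^{-\omega s}|Y[x](s,v)-Y[x'](s,v)|\le\vartheta\|x-x'\|_\omega$ for all $x,x',s,v$.

For $\omega=0$ this is a global form of the smallness condition in [17]. If $f^2=0$ and $\Phi_y,f^1_x$ are bounded, it holds for large $\omega$.

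We call a function on a compact interval *piecewise analytic* if, on each side of each point $s_0$, it is locally given by a convergent power series in $|s-s_0|^{1/q}$ for some $q\in\mathbb N$. Such a function is analytic outside a finite set and has one-sided limits. After a change at finitely many points, a piecewise analytic admissible pair therefore belongs to the class used in [17].

A compact interval $J\subseteq I$ is an *extremal arc* of $x\in L_\infty(I,\mathbb R^n)$ if there is a set $S=S_1\times\dots\times S_n\subseteq U$, with nonempty compact subanalytic factors, such that for each $i$ one of the equations

$$x_i(s)=\min_{v\in S}Y_i[x](s,v),\qquad x_i(s)=\max_{v\in S}Y_i[x](s,v) \tag{4}$$

holds a.e. on $J$. Nothing is required outside $J$.

We use two standard facts.

**(F1)** The globally subanalytic sets form an o-minimal structure with definable choice. A bounded definable function of one variable is piecewise analytic [5, 6].

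**(F2)** A compact subanalytic set is the image of a compact real analytic manifold without boundary under an analytic map [1, Theorem 0.1].

## 3. EXTREMAL ARCS

Let $J$ be an extremal arc of $x$. Since $Y[x]$ is continuous, we may assume that (4) holds everywhere on $J$. Fix $s_0\in J$ and one side of $s_0$ in $J$. The function

$$H_{s_0}(s,v)=\int_0^{s_0}f^1(s,t,x(t),v)\,dt+\int_0^Tf^2(s,t,x(t),v)\,dt \tag{5}$$

is analytic, because the integrands extend holomorphically in $(s,v)$, with a common bound, to a neighbourhood independent of $t$.

We absorb $H_{s_0}$ into $\Phi$, take $|s-s_0|$ as the new time, subtract $x(s_0)$, and change the sign of the components for which (4) is a maximum. For small $s\ge0$ we obtain, with new analytic $\Phi$ and $f$,

$$x=\mathcal Tx,\qquad x(0)=0,$$

where

$$(\mathcal Ta)_i(s)=\min_{v\in S}Y_i[a](s,v),\qquad Y[a](s,v)=\Phi\Big(s,v,\int_0^sf(s,t,a(t),v)\,dt\Big).$$

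There is a complex neighbourhood $V$ of $S$ such that, for continuous $a,a'$ vanishing at $0$ and for small $s$,

$$|Y[a](s,v)-Y[a'](s,v)|\le Cs\max_{[0,s]}|a-a'|,\qquad v\in V. \tag{6}$$

In particular, $x$ is the only continuous germ vanishing at $0$ which is fixed by $\mathcal T$.

Let $\mathbb P$ be the field of convergent real Puiseux series in $s$, regarded as germs at $0+$, and let $\mathbb P_0$ consist of those which tend to $0$. If $a(s)=\alpha(\tau)\in\mathbb P_0^n$, where $s=\tau^q$ and $\alpha$ is analytic, then

$$\int_0^sf(s,t,a(t),v)\,dt=\tau^q\int_0^1f(\tau^q,\tau^q\theta^q,\alpha(\tau\theta),v)\,q\theta^{q-1}d\theta. \tag{7}$$

Hence $Y[a]$ is holomorphic in $(\tau,v)$ for small $\tau$ and $v\in V$, and $\mathcal Ta\in\mathbb P_0^n$ by (F1). Put $x^0=0$ and $x^{j+1}=\mathcal Tx^j$. By (6),

$$x^j-x=O(s^j),\qquad Y[x^j]-Y[x]=O(s^{j+1})\quad\text{uniformly on }V.$$

The denominators $q$ of the $x^j$ may tend to infinity, and their radii of convergence may tend to zero. We therefore pass to the completion $\mathbb K$ of $\mathbb P$. It consists of the formal real series $\sum c_\gamma s^\gamma$ with rational exponents, of which finitely many lie below any given bound. It is ordered by the sign of the leading coefficient, and it is complete for the valuation given by the leading exponent.

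The $x^j$ converge to some $\hat x\in\mathbb K^n$. The expansions of $Y[x^j]$ converge to a formal series

$$\hat Y(v)=\sum_{\gamma\ge0}s^\gamma Y_\gamma(v)$$

whose coefficients are all holomorphic on $V$.

By (F2) there are finitely many holomorphic maps $\sigma:\{z\in\mathbb C^l:|z|<2\}\to V$ which send real points into $S$, and for which the sets $\sigma([-1,1]^l)$ cover $S$. We call them charts. The series $\hat Y\circ\sigma$ is evaluated by Taylor's formula at any point $z_0+\zeta\in\mathbb K^l$ with $z_0$ real, $|z_0|<2$, and $\zeta$ infinitesimal. We need the following theorem of Lipshitz and Robinson [12]; see also [2].

**(F3)** Expand the ordered field $\mathbb K$ by all functions on the cubes $[-1,1]^l\subset\mathbb K^l$ of the form $\sum s^\gamma F_\gamma(z)$, where the exponents are as above and the real power series $F_\gamma$ converge on a common polydisc of radius greater than $1$. This structure is o-minimal.

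Consequently each such function, being continuous and definable, attains its minimum on the cube [6, Chapter 6].

**LEMMA 1.** *For each $i$ there are a chart $\sigma$ and a point $\hat z\in[-1,1]^l\subset\mathbb K^l$ such that $\hat Z=\hat Y_i\circ\sigma$ satisfies*

$$\hat Z(\hat z)=\hat x_i,\qquad \nabla\hat Z(\hat z)=0. \tag{8}$$

*Proof.* Let $z\in\mathbb P^l$ have its limit in $]-2,2[^l$. Then $Y_i[x^j](s,\sigma(z(s)))\ge x_i^{j+1}(s)$ for every chart. Passing to the limit and using the density of $\mathbb P$ in $\mathbb K$, we obtain $\hat Y_i(\sigma(z))\ge\hat x_i$ at all points $z=z_0+\zeta$ described above.

By (F1), for each $j$ there are a chart and a point $z\in\mathbb P^l\cap[-1,1]^l$ with $Y_i[x^j](s,\sigma(z(s)))=x_i^{j+1}(s)$. One chart occurs for infinitely many $j$. For this chart the minimum of $\hat Z$ on the cube, which exists by (F3), is at most $\hat x_i+O(s^j)$ for arbitrarily large $j$. So it equals $\hat x_i$. A minimizer $\hat z$ is also minimal under all infinitesimal displacements, and hence the gradient vanishes there. ∎

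This critical point may be degenerate and need not be isolated. We use the desingularization device of Wilkie [21].

**LEMMA 2.** *After an infinitesimal change of $\hat z$ which preserves (8), there is a system $E=(E_1,\dots,E_l)$ with*

$$E(\hat z)=0,\qquad\det E_z(\hat z)\ne0,$$

*in which each $E_b$ is either a real polynomial in the $z$-derivatives of $\hat Z$ or has the form $z_b-a_b$ with $a_b\in\mathbb P$.*

*Proof.* Let $\mathcal A$ be the real algebra generated by the derivatives of $\hat Z$, and let $\mathfrak m$ be the ideal of its elements vanishing at $\hat z$. Choose $E_1,\dots,E_k\in\mathfrak m$ whose gradients at $\hat z$ are independent over $\mathbb K$, with $k\ge0$ maximal. Renumber the variables so that

$$\Delta=\det\frac{\partial(E_1,\dots,E_k)}{\partial(z_1,\dots,z_k)}$$

does not vanish at $\hat z$. If $k=l$ we are done. Otherwise, for $b>k$, put

$$D_bF=\det\frac{\partial(E_1,\dots,E_k,F)}{\partial(z_1,\dots,z_k,z_b)}.$$

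The maximality of $k$ gives $D_b\mathfrak m\subseteq\mathfrak m$.

By the implicit function theorem over the complete field $\mathbb K$, the set $E_1=\dots=E_k=0$ is, near $\hat z$, the graph of convergent power series in $z_{k+1},\dots,z_l$. On restrictions to this graph, $D_b$ acts as $\Delta\,\partial/\partial z_b$.

Every $F\in\mathfrak m$ restricts to the zero series. Otherwise we choose one whose restriction has the least order of vanishing at $\hat z$. That order is positive, and some $D_b$ lowers it, which is a contradiction.

In particular $\nabla\hat Z$ vanishes on the graph, and so $\hat Z$ is constant on it. Move $\hat z$ slightly along the graph, keeping $\Delta\neq0$, until its free coordinates are elements $a_b\in\mathbb P$. Put $E_b=z_b-a_b$ for $b>k$. The Jacobian determinant of $E$ is then $\Delta$. ∎

We do this for every $i$ and collect the variables into $z=(z^{(1)},\dots,z^{(n)})$ and the points into $\hat z\in\mathbb K^{nl}$. For a function $a$ write

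$$Z[a](z)=\big(Y_i[a](s,\sigma_i(z^{(i)}))\big)_{i\le n}.$$

Let $E[a](z)$ be the collected systems of Lemma 2, formed with $Z[a]$ in place of $\hat Z$.

Solving $E=0$ for $z$ may lose a high power of $s$, whereas integration gains only one power. The next proof, a variant of Tougeron's implicit function theorem [20], compensates for this loss by the second equation in (8).

**LEMMA 3.** *The series $\hat x$ belongs to $\mathbb P_0^n$, and $\hat x=Z[\hat x](\bar z)$ for some $\bar z\in\mathbb P^{nl}$ with the same constant term as $\hat z$.*

*Proof.* Choose $z^j\in\mathbb P^{nl}$ converging to $\hat z$. In $\mathbb K$ we have

$$Z[x^j](z^j)-x^j\to0,\qquad E[x^j](z^j)\to0,\qquad Z_z[x^j](z^j)\to0, \tag{9}$$

and $E_z[x^j](z^j)$ tends to an invertible matrix. Hence there are an integer $\kappa\ge0$ and a member $(a,b)$ of the sequence $(x^j,z^j)$ with these properties:

- The matrix $M=E_z[a](b)$ satisfies $M^{-1}=O(s^{-\kappa})$.
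- At $(a,b)$ the three expressions in (9) are $O(s^{2\kappa+2})$.
- All later members of the sequence differ from $(a,b)$ by $O(s^{2\kappa+2})$.

Choose $q$ so that $a$, $b$ and the series $a_b$ of Lemma 2 are holomorphic in $\tau=s^{1/q}$. Consider the map

$$(y,z)\mapsto\big(Z[y](z),\ z-M^{-1}E[y](z)\big).$$

Denote by $\mathcal N$ the same map written in the variables $X=(\xi,\zeta)$, where

$$y=a+s^{2\kappa+1}\xi,\qquad z=b+s^{\kappa+1}\zeta .$$

By (7) and Cauchy's inequalities, estimate (6) holds along every complex ray in $\tau$, also for $Z$, $E$ and their first $z$-derivatives. The second $z$-derivatives are bounded. For $|X|\le1$ and small $\tau$ it follows that

$$Z_z[y](z)=O(|s|^{\kappa+1}),\qquad E_z[y](z)-M=O(|s|^{\kappa+1}).$$

Take two such functions $X,X'$, and put $\rho=\sup_{0<\theta\le1}|X-X'|(\theta\tau)$. Changing first $y$ and then $z$, we obtain

$$|Z[y](z)-Z[y'](z')|+|M(z-z')-E[y](z)+E[y'](z')|\le C|s|^{2\kappa+2}\rho .$$

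Consequently

$$|\mathcal NX-\mathcal NX'|(\tau)\le C|s|\rho,\qquad|\mathcal N0|(\tau)\le C|s|. \tag{10}$$

On a small disc in $\tau$, consider the unit ball of the bounded holomorphic functions with real Taylor coefficients. By (10), $\mathcal N$ maps this ball into itself, the singularity at $0$ being removable, and it is a contraction. Its fixed point $\bar X$ gives convergent series $\bar x,\bar z$ with $\bar x=Z[\bar x](\bar z)$.

On the positive axis, (10) holds for all continuous functions bounded by $1$. It thus applies, for large $j$ and small $s$, to the function $X^j$ corresponding to $(x^j,z^j)$, whatever its denominator. Hence

$$\sup_{]0,s]}|\bar X-X^j|\le2\sup_{]0,s]}|\mathcal NX^j-X^j|$$

for small $s$. By (9), the order of the right-hand side tends to infinity with $j$. Thus $x^j\to\bar x$ in $\mathbb K^n$, and $\hat x=\bar x$. ∎

By (6), the element

$$\mathcal T\hat x-\hat x=(\mathcal T\hat x-\mathcal Tx^j)+(x^{j+1}-\hat x)$$

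of $\mathbb P^n$ is $O(s^j)$ for every $j$, so it vanishes. By uniqueness, $x=\hat x$ for small $s$.

Let $u_i(s)$ be the component of $\sigma_i(\bar z^{(i)}(s))$ in $S_i$. By (A1) and Lemma 3, $x(s)=Y[x](s,u(s))$. Finitely many of the neighbourhoods so obtained cover $J$, and we have the following result.

**THEOREM 1.** *Assume (A1) and (A2), and let $J$ be an extremal arc of $x\in L_\infty(I,\mathbb R^n)$ with the set $S$. Then $x$ agrees a.e. on $J$ with a continuous piecewise analytic function. There is a piecewise analytic $u:J\to S$ with $x(s)=Y[x](s,u(s))$ a.e. on $J$.*

REMARK 1. Fractional powers do occur: $\min_{|v|\le1}(v^4-4sv)=-3s^{4/3}$ for $0\le s\le1$.

## 4. FINITE CONTROL SETS

We begin with a counting lemma for functions which are only continuous. We write $\|w\|_A=\sup_A|w|$.

**LEMMA 4.** *Let $I_0$ be a compact interval, $\Omega$ a connected complex neighbourhood of it, $\beta\ge1$ and $k\in\mathbb N$. There is a number $N$ with the following property.*

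*Let $J\subseteq I_0$ be a compact interval and let $\chi:J\to\mathbb R^k$ be continuous. Suppose that for every $t_0\in J$ there is a holomorphic $w:\Omega\to\mathbb C^k$, real on $I_0$, with*

$$\|w\|_\Omega\le\beta\|w\|_{I_0},\qquad|\chi(s)-w(s)|\le\beta\Big|\int_{t_0}^s|\chi(t)|\,dt\Big|\quad(s\in J). \tag{11}$$

*Then $J$ can be divided into at most $N$ intervals, in the interior of each of which either $\chi\equiv0$ or some component of $\chi$ has no zero.*

*Proof.* The functions with $\|w\|_{I_0}=1$ and $\|w\|_\Omega\le\beta$ form a compact family not containing $0$. So there are $m$ and $c>0$ such that $\max_{j\le m}|w^{(j)}(t_0)|\ge c$ for all these $w$ and all $t_0\in I_0$.

Let $P$ be the Taylor polynomial of degree $m$ of $w$ at $t_0$, and let $J'\subseteq J$ be an interval of length $\ell\le1$ containing $t_0$. Markov's inequality gives $\|P\|_{J'}\ge c'\ell^m$, whereas $\|w-P\|_{J'}\le C\ell^{m+1}$. Thus $\|w-P\|_{J'}\le C\ell\|P\|_{J'}$, and by homogeneity this holds without the normalization. With (11) we find $\ell_0>0$ such that

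$$\|\chi-P\|_{J'}\le\tfrac15\|\chi\|_{J'}\qquad\text{whenever }t_0\in J'\subseteq J,\ |J'|\le\ell_0. \tag{12}$$

One polynomial serves for all $J'$ containing $t_0$. After subdividing, we may assume $|J|\le\ell_0$.

Call a compact interval a *block* if every component of $\chi$ has a zero in it but $\chi$ does not vanish identically on it. Suppose $J$ contains $2^r-1$ non-overlapping blocks. Enlarge them so that they fill $J_0=J$. Let $B_1$ be one on which $|\chi|$ attains its maximum over $J_0$. Let $J_1$ be the union of the blocks on a side of $B_1$ which contains at least half of the others. Repeating this, we obtain intervals $J_0\supset\dots\supset J_{r-1}$ and distinct blocks $B_i\subseteq J_{i-1}$ with

$$\|\chi\|_{B_i}=\|\chi\|_{J_{i-1}}>0,\qquad i=1,\dots,r.$$

Take $t_0\in J_{r-1}$ and its polynomial $P$. Writing $[t_0,t]$ for the interval between $t_0$ and $t$, put

$$G_a=\{t\in\mathbb R:\ |P_a(t)|>\tfrac12\|P\|_{[t_0,t]}\},\qquad a=1,\dots,k.$$

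These sets belong to a fixed semialgebraic family, so the total number of their boundary points is bounded in terms of $m$ and $k$.

In $B_i$ there is a point $t$ with $|\chi_a(t)|=\|\chi\|_{[t_0,t]}>0$ for some $a$. By (12), $t\in G_a$. There is also a zero $t'$ of $\chi_a$ in $B_i$. There (12) gives $|P_a(t')|\le\frac14\|P\|_{[t_0,t']}$, so $t'\notin G_a$. Hence every $B_i$ contains a boundary point of some $G_a$. This bounds $r$, and so the number of non-overlapping blocks is at most some $N'$.

Starting at the left end of $J$, now take successively the longest open interval which contains no block. Each has positive length, since otherwise there would be infinitely many disjoint blocks. The interior of the union of the closures of two consecutive ones contains a block. So there are at most $2N'+1$ of them. An open interval containing no block has the required property. ∎

The next lemma is the Bernstein inequality for analytic families; compare [8].

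**LEMMA 5.** *Let $Q$ be a compact set of real parameters. Suppose that, near each point of $Q$, the vector function $w(\pi,\zeta)$ extends to a bounded holomorphic function of complex $\pi$ and of $|\zeta|<3\delta$. Then there is $\beta$ such that*

$$\|w(\pi,\cdot)\|_{\{|\zeta|<2\delta\}}\le\beta\,\|w(\pi,\cdot)\|_{[-\delta,\delta]}\qquad\text{for all }\pi\in Q.$$

*Proof.* Write $w=\sum b_j(\pi)\zeta^j$. At a point of $Q$, the ideal of germs generated by the components of all $b_j$ is generated by those with $j\le m$, for some $m$. By the division theorem with bounds [9, Chapter II.D], every bounded holomorphic function on a fixed neighbourhood whose germ lies in this ideal is, on a fixed smaller neighbourhood, a combination of the generators. The coefficients are bounded by a constant times its supremum. Thus

$$|b_j(\pi)|\le C(3\delta)^{-j}\max_{i\le m}|b_i(\pi)|.$$

Divided by this maximum, the nonzero functions $w(\pi,\cdot)$ form a bounded family on $|\zeta|<2\delta$ which does not accumulate at $0$. Their norms on $[-\delta,\delta]$ are therefore bounded below. A finite covering of $Q$ completes the proof. ∎

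**THEOREM 2.** *Assume (A1) and (A2) with $U$ finite. Let $\Phi,f^1,f^2$ be jointly analytic in their arguments and in a parameter $p$ from a compact set $\Pi\subset\mathbb R^\nu$. Let (K) hold with constants independent of $p$. For every $N_0$ there is $N$ such that, for all $p\in\Pi$, if $I$ is divided into at most $N_0$ extremal arcs of $x$, then $x$ is the trajectory of a piecewise constant control with at most $N$ switchings.*

*Proof.* By (K), all functions with $|x(s)|\le\max_v|Y[x](s,v)|$ a.e. are uniformly bounded, and so are the corresponding $Y[x]$. This applies to all functions $x$ and $\tilde x$ below.

*Step 1: analytic comparison functions.* Let $J=[s_*,s^*]$ be an extremal arc of length at most $\delta$, with the set $S$, and fix $\bar v\in S$. Let $\chi(s)$ be the vector of all differences

$$Y_i[x](s,v)-Y_i[x](s,v'),\qquad v,v'\in S,\quad v_i\ne v_i',\quad i\le n. \tag{13}$$

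Then $|x(s)-Y[x](s,\bar v)|\le|\chi(s)|$ a.e. on $J$. If $S$ is a single point, we set $\chi=0$.

For $t_0\in J$, with $H_{t_0}$ as in (5), consider on the disc $D=\{|s-s_*|<3\delta\}$ the system

$$W(s,v)=\Phi\Big(s,v,H_{t_0}(s,v)+\int_{t_0}^sf^1(s,t,W(t,\bar v),v)\,dt\Big),\qquad v\in U. \tag{14}$$

For small $\delta$, successive approximation from the constants $Y[x](t_0,v)$ is a contraction with factor $C\delta$, and it stays within $C\delta$ of these constants. It gives a holomorphic solution $W_{t_0}$, real on the real axis, which depends Lipschitz continuously on the term $H_{t_0}$ in the supremum norm on $D$. The constants are independent of $p$, $x$, $J$ and small $\delta$.

Let $w_{t_0}$ be the vector (13) formed with $W_{t_0}$ in place of $Y[x]$. On $J$ we have $|x-W_{t_0}(\cdot,\bar v)|\le|\chi|+\max_v|Y[x]-W_{t_0}|$. Gronwall's inequality therefore yields

$$\max_v|Y[x]-W_{t_0}|(s,v)+|\chi(s)-w_{t_0}(s)|\le C\Big|\int_{t_0}^s|\chi|\,dt\Big|,\qquad s\in J. \tag{15}$$

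The function $W_{t_0}$ also solves (14) with base point $s_*$ if we add to $H_{s_*}$ the term

$$\int_{s_*}^{t_0}\big[f^1(s,t,x(t),v)-f^1(s,t,W_{t_0}(t,\bar v),v)\big]dt.$$

By (15) this term is at most $C\delta\|\chi\|_J$ on $D$. Put $\varepsilon_J=\|w_{s_*}\|_{[s_*-\delta,s_*+\delta]}$. We now fix $\delta$ so small that these estimates give

$$\|\chi\|_J\le2\varepsilon_J,\qquad\|w_{t_0}-w_{s_*}\|_D\le\tfrac12\varepsilon_J\quad(t_0\in J). \tag{16}$$

*Step 2: a minimal counterexample.* Suppose the theorem fails. Take a sequence of pairs $(p,x)$ for which the least possible number of switchings tends to infinity.

A *scheme* for a subsequence consists of a fixed list of sets $S^1,\dots,S^L$ and, for each member of the subsequence, a division of $I$ into consecutive extremal arcs $J_1,\dots,J_L$ of length at most $\delta$ with these sets. Some subsequence has a scheme.

The *weight* of a scheme is $(n_{|U|},\dots,n_3,n_2)$, where $n_j$ is the number of sets in the list which have $j$ elements. Among all subsequences and schemes choose one of lexicographically least weight. This weight is not zero, since otherwise $L-1$ switchings would suffice along the subsequence.

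Fix $\bar v^\alpha\in S^\alpha$ for each $\alpha$, and put $\varepsilon=\max_\alpha\varepsilon_{J_\alpha}$. Passing to a further subsequence, we may assume that this maximum is attained at a fixed index whose set has at least two elements. Let $J=[s_*,s^*]$ be the arc with this index.

*Step 3: a finite-dimensional family.* Let $\tilde u=\bar v^\alpha$ on $J_\alpha$, and let $\tilde x$ be its trajectory. By (16), $x$ satisfies the equation for $\tilde x$ up to an error of at most $2\varepsilon$. So (K) gives $\|x-\tilde x\|_\infty\le C\varepsilon$. Form $\tilde w$ in the same way as $w_{s_*}$, but with $\tilde x$ in place of $x$ in (5). Then

$$\|w_{s_*}-\tilde w\|_D\le C\varepsilon. \tag{17}$$

The function $\tilde w(s_*+\zeta)$ is determined by the finite-dimensional parameter $\pi$ consisting of $p$ and the division points. This parameter lies in the product $Q$ of $\Pi$ with a closed simplex.

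To see that the dependence on $\pi$ is analytic, rescale each $J_\alpha$ to $[0,1]$. The equation for $\tilde x$ becomes an analytic equation in $C([0,1],\mathbb R^{nL})$ with parameter $\pi$. By (K) its linearization is invertible at every $\pi\in Q$, including those where some arcs have length zero. By the implicit function theorem, its solution extends holomorphically in $\pi$ near every point of $Q$. The same then holds for (5) and for the successive approximations to (14).

Lemma 5 therefore applies to $\tilde w$. Put $\Omega=\{|s-s_*|<2\delta\}$ and $I_0=[s_*-\delta,s_*+\delta]$. By (17), $\|\tilde w\|_{I_0}\le C\varepsilon$, and hence $\|\tilde w\|_\Omega\le C\beta\varepsilon$. Since $\varepsilon=\varepsilon_J$, (16) and (17) give

$$\|w_{t_0}\|_\Omega\le C'\varepsilon\le2C'\|w_{t_0}\|_{I_0}\qquad\text{for all }t_0\in J,$$

with $C'$ constant along the subsequence. Together with (15), this is (11).

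*Step 4: reduction of the weight.* By Lemma 4, $J$ splits into a bounded number of intervals, inside each of which either all differences (13) vanish or one of them has a strict sign. In both cases an element can be removed from a factor of $S$ without changing the extrema in (4). Along a further subsequence the new list of sets is fixed. We have obtained a scheme of smaller weight, which is a contradiction. ∎

## 5. ISOTONE PROCESSES

The process is *isotone* if $x\le x'$ implies $Y[x]\le Y[x']$, componentwise. For (1) it is enough that $f$ be nondecreasing in the state. The following comparison argument is classical in dynamic programming [3].

Under (K), the operator $\mathcal Tx=(\min_{v\in U}Y_i[x](\cdot,v))_{i\le n}$ and the operators $\mathcal T_ux=Y[x](\cdot,u(\cdot))$ are contractions. Let $x^*$ and $x_u$ be their fixed points. From $x^*\le\mathcal T_ux^*$, isotonicity gives $x^*\le\mathcal T_u^jx^*$ for all $j$. Hence $x^*\le x_u$ for every measurable control $u$. Since $I$ is an extremal arc of $x^*$, Theorems 1 and 2 give the following.

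**THEOREM 3.** *Let the process be isotone and satisfy (A1), (A2) and (K). There is a piecewise analytic admissible pair $(x^*,u^*)$ which minimizes*

$$\int_0^Tg(t,x(t))\,dt$$

*among all admissible pairs, for every continuous $g$ nondecreasing in the state. If $U$ is finite and the data depend on $p\in\Pi$ as in Theorem 2, the number of switchings of $u^*$ can be bounded independently of $p$.*

**Example.** A semi-Markov decision problem with $n$ states and remaining time $s$ leads to

$$x_i(s)=h_i(s,u_i(s))+\sum_j\int_0^sq_{ij}(s-t,u_i(s))\,x_j(t)\,dt,\qquad q_{ij}\ge0.$$

If the $h_i$ and $q_{ij}$ are analytic on $[-T,T]\times U_i$ and the action sets $U_i$ are compact and subanalytic, an optimal policy is piecewise analytic in time.

## 6. HAMMERSTEIN PROCESSES WITH SIDE CONDITIONS

We now drop isotonicity and assume instead:

**(H)** $n=1$, $f^\iota(s,t,x,v)=k^\iota(s,t,v)\,x$ for $\iota=1,2$, and $\Phi_y$ is bounded on $I\times U\times\mathbb R^d$.

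This covers the analytic Hammerstein processes

$$z(s)=h(s,u(s))+\int_0^Tk(s,t,u(s))\,\varphi(t,z(t),u(t))\,dt,\qquad k=k^1\mathbf 1_{\{t<s\}}+k^2, \tag{18}$$

with $z\in\mathbb R^d$, scalar $\varphi$ and bounded $\varphi_z$. To see this, put $x=\varphi(\cdot,z,u)$ and $\Phi(s,v,y)=\varphi(s,h(s,v)+y,v)$. Every analytic scalar process (1) which is linear in the state is included.

Let $c=(c_1,\dots,c_r)$ be analytic on $I$, and put

$$\Lambda x=\int_0^Tc(t)x(t)\,dt\in\mathbb R^r.$$

For instance, if $h$ and $k$ in (18) do not depend on the control, $z(T)$ has this form up to a constant.

A function $x\in L_\infty(I)$ is a *relaxed trajectory* if

$$\min_{v\in U}Y[x](s,v)\le x(s)\le\max_{v\in U}Y[x](s,v)\qquad\text{a.e.}$$

Under (H), weak\* convergence of a sequence $x_j$ implies uniform convergence of $Y[x_j]$. Weak\* limits of sequences of relaxed trajectories are therefore relaxed trajectories.

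In Lemmas 6 and 7 we also assume (K) and that the $c_j$ are linearly independent. Fix $v_0\in U$ and a connected complex neighbourhood $\Omega$ of $I$ on which $c$ and all $k^\iota(s,\cdot,v)$ are holomorphic and uniformly bounded. The bounds asserted in these lemmas depend only on $I,\Omega,c,k^\iota,\omega,\vartheta$ and $\sup|\Phi_y|$.

**LEMMA 6.** *For every relaxed trajectory $x^0$ there are a relaxed trajectory $x$ with $\Lambda x=\Lambda x^0$, a time $t^*\in I$ and a continuous function $\psi$ such that $x=Y[x](\cdot,v_0)$ a.e. on $[t^*,T]$ and*

$$\psi(s)x(s)=\min_{v\in U}\psi(s)Y[x](s,v)\qquad\text{a.e. on }[0,t^*]. \tag{19}$$

*Moreover $\|\psi\|_{L_1}\le C$, and $\psi$ solves an adjoint equation*

$$\psi(t)=\lambda\cdot c(t)+\int_t^T\psi(s)A^1(s,t)\,ds+\int_0^T\psi(s)A^2(s,t)\,ds, \tag{20}$$

*where $|\lambda|=1$ and the real kernels $A^\iota$ are measurable in $s$ and extend holomorphically to $t\in\Omega$ with $|A^\iota|\le C$.*

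*Proof.* We adapt the classical reduction to time-optimal trajectories, as used in [18]. Let $t^*$ be the least time for which there is a relaxed trajectory $x$ with $\Lambda x=\Lambda x^0$ and $x=Y[x](\cdot,v_0)$ a.e. on $[t^*,T]$. It exists by weak\* compactness, since (K) bounds the relaxed trajectories.

Choose measurable $v^-(s)$ and $v^+(s)$ which minimize and maximize $Y[x](s,\cdot)$ for $s\le t^*$, and which equal $v_0$ for $s>t^*$. For measurable $\eta:I\to[0,1]$, let $x_\eta$ be the unique solution of

$$x_\eta=(1-\eta)\,Y[x_\eta](\cdot,v^-)+\eta\,Y[x_\eta](\cdot,v^+). \tag{21}$$

It is a relaxed trajectory, and $x=x_{\hat\eta}$ for some $\hat\eta$.

The derivative of the right-hand side with respect to the state, at $(x,\hat\eta)$, is an integral operator $A$ of norm at most $\vartheta$ for $\|\cdot\|_\omega$. Its kernel is $A^1\mathbf 1_{\{t<s\}}+A^2$, where

$$A^\iota(s,t)=(1-\hat\eta(s))\,\Phi_y^-(s)k^\iota(s,t,v^-(s))+\hat\eta(s)\,\Phi_y^+(s)k^\iota(s,t,v^+(s)),$$

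and $\Phi_y^\pm$ is evaluated along $(x,v^\pm)$. Put $\Delta=Y[x](\cdot,v^+)-Y[x](\cdot,v^-)\ge0$. By the implicit function theorem, the directional derivatives of $\Lambda x_\eta$ at $\hat\eta$ towards admissible $\eta$ form the convex set

$$\Gamma=\{\Lambda(\mathrm{Id}-A)^{-1}[(\eta-\hat\eta)\Delta]:\ 0\le\eta\le1\}.$$

Suppose $0$ is interior to $\Gamma$. Then $t^*>0$. Choose a simplex $\Sigma\subset\Gamma$ containing a ball of radius $2\rho$ about $0$. Choose also an affine family $\eta_q$, $q\in\Sigma$, such that $\eta_q$ produces the derivative $q$. For a small fixed $\mu\in\,]0,1]$, the continuous map

$$F(q)=\mu^{-1}\big(\Lambda x_{\hat\eta+\mu(\eta_q-\hat\eta)}-\Lambda x\big)$$

satisfies $|F(q)-q|\le\rho$ on $\Sigma$.

Now replace $v^\pm$ by $v_0$ on $[t^*-\epsilon,t^*]$ in (21). The solutions remain bounded, so their change on this interval alters the integrals by $O(\epsilon)$. By (K) they change by $O(\epsilon)$ outside it, uniformly in $q$. For small $\epsilon$ the new map $F_\epsilon$ thus satisfies $|F_\epsilon(q)-q|\le2\rho$. Brouwer's theorem, applied to $q\mapsto q-F_\epsilon(q)$, gives a zero of $F_\epsilon$. This contradicts the minimality of $t^*$.

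Hence there is $\lambda$ with $|\lambda|=1$ and $\lambda\cdot q\ge0$ on $\Gamma$. The transpose of $A$ has norm at most $\vartheta$ on $L_1$ with weight $e^{\omega s}$. So (20) has a solution with $\|\psi\|_{L_1}\le C$, and the equation shows that it is continuous. The separation inequality reads

$$\int_0^T\psi\,\Delta\,(\eta-\hat\eta)\,ds\ge0\qquad\text{for all }\eta:I\to[0,1],$$

which implies (19). ∎

**LEMMA 7.** *There is $N_1$, independent of $x^0$, such that $\psi$ has at most $N_1$ zeros.*

*Proof.* For $t_0\in I$, write (20) as

$$\psi(t)=w(t)+\int_t^{t_0}\psi(s)A^1(s,t)\,ds,$$

where

$$w(t)=\lambda\cdot c(t)+\int_{t_0}^T\psi(s)A^1(s,t)\,ds+\int_0^T\psi(s)A^2(s,t)\,ds.$$

The function $w$ is holomorphic, and $\|w\|_\Omega\le C$. Equation (20) and Gronwall's inequality give

$$\|\lambda\cdot c\|_I\le C\|\psi\|_I\le C'\|w\|_I.$$

The left-hand side is bounded below, because the $c_j$ are independent. So $\chi=\psi$ satisfies (11) with a uniform $\beta$.

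If $\psi$ vanished on an interval, then for $t_0$ inside that interval $w$ would vanish there, and hence identically. This has just been excluded. Lemma 4 now gives the assertion. ∎

We can now remove condition (K).

**THEOREM 4.** *Assume (A1), (A2) and (H), and let $c$ be analytic on $I$.*

*(a) For every relaxed trajectory $x^0$ there is a piecewise analytic admissible pair $(x,u)$ with $\Lambda x=\Lambda x^0$.*

*(b) If $U$ is finite, then for every $R$ there is $N$ such that $u$ can be chosen with at most $N$ switchings whenever $\|x^0\|_\infty\le R$.*

*Proof.* By the Weierstrass approximation theorem, write

$$k^2(s,t,v)=\sum_{j=0}^ma_j(s,v)t^j+\tilde k(s,t,v),$$

with polynomials $a_j$ and $|\tilde k|\le\epsilon$ on $I\times I\times U$. For $p\in\mathbb R^{m+1}$ put

$$Y_p[x](s,v)=\Phi\Big(s,v,\sum_ja_j(s,v)p_j+\int_0^sk^1x\,dt+\int_0^T\tilde kx\,dt\Big).$$

Its Lipschitz constant in the sense of (K) is at most $C(\omega^{-1}+\epsilon Te^{\omega T})$. Choosing first $\omega$ and then $\epsilon$, we obtain (K) with $\vartheta=\frac12$ for all $p$. Also $Y_p[x]=Y[x]$ whenever $p_j=\int_0^Tt^jx\,dt$ for all $j$.

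Replace the $c_j$ by a basis of the span of $c_1,\dots,c_r,1,t,\dots,t^m$. Let $p$ consist of the moments $\int_0^Tt^jx^0dt$. Then $x^0$ is a relaxed trajectory of $Y_p$.

Apply Lemmas 6 and 7 to $Y_p$. Their constants do not depend on $p$. We obtain $x$ with $\Lambda x=\Lambda x^0$ for which $I$ is divided into at most $N_1+2$ extremal arcs. The set of these arcs is $U$ before $t^*$ and $\{v_0\}$ after $t^*$. Since $x$ has the moments $p$, we have $Y_p[x]=Y[x]$.

Theorem 1 gives (a). In (b), $p$ ranges over a compact ball, and Theorem 2 applies to the family $Y_p$. ∎

**COROLLARY.** *In the situation of Theorem 4, suppose that the relaxed trajectories are uniformly bounded. This holds if $k^2=0$, if (K) holds, or if $\Phi$ is bounded.*

*Then the set of attainable values of $\Lambda x$ is compact, and it is the same for relaxed trajectories, measurable controls and piecewise analytic controls. For continuous $G$ and closed $M\subseteq\mathbb R^r$, the problem*

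$$G(\Lambda x)=\min!\qquad\text{subject to (3) and }\Lambda x\in M$$

*has a piecewise analytic solution whenever it is feasible. If $U$ is finite, the number of switchings needed is bounded independently of $G$ and $M$.*

*Proof.* The relaxed trajectories form a weak\* compact set on which $\Lambda$ is continuous. The rest follows from Theorem 4. ∎

## 7. OUTLOOK

**1.** The structural hypotheses cannot simply be omitted. Let $T=1$ and $U=\{-1,1\}$, and let $u_0:I\to U$ be any measurable function. Put

$$(\mathcal Kx)(s)=\int_0^1e^{st}x(t)\,dt,\qquad b=\mathcal Ku_0.$$

The function $b$ is entire. Also $\langle\mathcal Kx,x\rangle=\sum_j(\int_0^1t^jx\,dt)^2/j!$, which is positive for $x\ne0$. In each of the following problems, $u_0$ is the only optimal control.

*Two equations sharing one control.* Minimize $\int_0^1x_2\,dt$ subject to

$$x_1=u,\qquad x_2=\tfrac1{10}\big[(1+u)\,\mathcal Kx_1-u\,(2b+\mathcal K1)\big].$$

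The system is linear in the state, isotone and contractive. Up to a constant, the cost is $\frac1{10}\langle\mathcal K(u-u_0),u-u_0\rangle$.

*A cost which is neither linear nor increasing.* Minimize $\int_0^1(x^2-1)^2dt$ subject to

$$x=u+\tfrac1{10}(\mathcal Kx-b).$$

The pair $x=u=u_0$ has cost zero. Conversely, zero cost gives $|x|=1$ a.e., and then $|x-u|<2$. So $x=u$ and $\mathcal K(u-u_0)=0$.

*Control at the inner variable.* Minimize $\int_0^1e^{x(s)}ds$ subject to

$$x(s)=\int_0^1\Big(e^{st}-\int_0^1e^{\theta t}d\theta\Big)(u(t)-u_0(t))\,dt.$$

Since $x$ has mean zero, the cost is at least $1$, with equality only for $x=0$. In that case $\int_0^1t^j(u-u_0)\,dt=0$ for all $j\ge1$, so $u=u_0$. Thus Theorem 3 depends on the control standing at the outer variable.

**2.** Smooth data do not suffice. For $x(s)=a(s)u(s)$ and the cost $\int_0^1x\,dt$, the optimal control switches at every sign change of $a$.

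**3.** The uniform bound has been proved only for finite $U$, and it is not effective. For infinite $U$, Lemma 7 still bounds the number of extremal arcs uniformly, and Theorem 1 shows that each has finitely many analytic pieces. We do not know whether the number of these pieces is uniformly bounded. Weakly singular kernels and the Banach-space-valued states of [17] are not covered by our proofs.
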